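\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\h}{\mathcal H}
\newcommand{\calO}{\mathcal O}
\newcommand{\one}{\mathbf 1}

\title{A fast divide-and-conquer method for orthogonalizing\\ complex Vandermonde and Cauchy matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Starting from the hierarchical divide-and-conquer scheme of \v{S}u\v{s}njara and Kressner, we develop a deterministic algorithm for the unitary QR factor of a weighted $n\times n$ Vandermonde or Cauchy matrix with distinct complex nodes. The nodes need not lie on a line, a circle or any other curve. The factor is obtained in product form, and applied to a vector, in a number of bit operations that is linear in $n$ up to polylogarithmic factors in $n$, the inverse accuracy, the inverse separation of the points and the range of the weights. The Arnoldi process has cubic cost in this setting. The algorithm rests on a new rank bound: the orthogonal projector onto a subspace that is invariant, up to a few dimensions, under a complex diagonal matrix is close to an $\h$-matrix of small rank.
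\end{abstract}

\section{Introduction}

Given a matrix $Z=\diag(z_1,\ldots,z_n)$ with distinct complex nodes $z_j$ and a vector $v\in\C^n$ without zero entries, we study the computation of the unitary factor in
\begin{equation}\label{eq:qr}
\begin{bmatrix} v & Zv & \cdots & Z^{n-1}v\end{bmatrix}=QR,
\end{equation}
where $R$ is upper triangular with positive diagonal. The columns of $Q$ contain the weighted values of the orthonormal polynomials for the measure $\sum_j|v_j|^2\delta_{z_j}$, and $Q^*ZQ$ is the Hessenberg matrix of the Arnoldi process. We also treat the rational version of the problem~\cite{Ruhe}, which includes Cauchy matrices with columns $(Z-\xi_kI)^{-1}v$.

These factorizations underlie polynomial and rational least-squares fitting on planar sets~\cite{BNT,GT}. They also provide the Schur vectors of diagonal-plus-rank-one matrices. The matrix in~\eqref{eq:qr} can be exponentially ill-conditioned, so $Q$ is usually computed by the Arnoldi process, which needs $\calO(nm^2)$ operations for $m$ columns and $\calO(n^3)$ for all of them. For nodes on a line or a circle, short recurrences reduce the total to $\calO(n^2)$~\cite{GH,RAG}. For certain measures on an interval, a hierarchical Cholesky factorization gives quasilinear cost~\cite{GRS}. All these improvements rely on $Z^*$ being a simple function of $Z$. For general nodes this is not the case, and the Faber--Manteuffel theorem~\cite{FM} rules out short Arnoldi recurrences. We are not aware of an earlier algorithm of subquadratic bit complexity for general complex nodes, even for a single least-squares fit of degree $n/2$.

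In this paper we show that quasilinear complexity is attainable without a recurrence. Suppose that the nodes lie in the disk $|z|\le1/2$ and are at least $\gamma$ apart, and that finite poles $\xi_k$ have distances between $\gamma$ and $1/\gamma$ from them. For a tolerance $\epsilon$, set
\begin{equation}\label{eq:L}
L=2+\log\frac{n}{\gamma\epsilon}+\log\Big(1+\max_j\big|\log|v_j|\big|\Big).
\end{equation}
Our algorithm computes a factored matrix $\tilde Q$ with $\|\tilde Q-Q\|_2\le\epsilon$ in $nL^{\calO(1)}$ bit operations, and applies $\tilde Q$ or $\tilde Q^*$ at the same cost (Theorem~\ref{thm:main}). For~\eqref{eq:qr}, the assumptions on separation and weights can be dropped if a backward error is acceptable. This is a complexity result: the algorithm uses $L^{\calO(1)}$ bits of precision, the exponents are large, and we report no experiments.

The design follows the eigensolver of \v{S}u\v{s}njara and Kressner~\cite{SK} for symmetric banded matrices, which builds on~\cite{KS,NH}. That method bisects a chain of nested subspaces, selects well-conditioned columns of a hierarchical projector, and returns the basis as a product of logarithmically many structured factors. Our setting requires three new ingredients.

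First, we need a reason for the projectors to be compressible. If $\Pi$ projects onto the span of leading columns in~\eqref{eq:qr}, then $(I-\Pi)Z\Pi$ has rank at most one. For real $Z$, it follows that $Z\Pi-\Pi Z$ has rank at most two, and the theory of displacement structure~\cite{BT} applies. For complex $Z$, this commutator need not have small rank. Theorem~\ref{thm:rank} shows that the one-sided condition alone forces exponential decay of the singular values in every well-separated block of $\Pi$, with absolute constants. Decay estimates for weighted Bergman kernels are known under curvature and regularity assumptions on the weight~\cite{Christ}; our bound makes no assumption on the measure.

Second, columns must be selected \emph{before} the projector is known. We obtain them from a discrete version of the constrained equilibrium problem~\cite{Rakh}, which we solve in quasilinear time. The resulting order of the nodes plays the role of the Leja order~\cite{Reichel} and of the tight permutations in~\cite{LST}.

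Third, the complexity estimate in~\cite{SK} is stated in terms of an assumed bound on all ranks met in the recursion. For our recursion we prove such a bound.

Section~\ref{sec:dc} describes the recursion in exact arithmetic. Section~\ref{sec:h} contains the rank bound and the hierarchical arithmetic, and section~\ref{sec:select} the column selection. The complete method is analyzed in section~\ref{sec:main} and applied in section~\ref{sec:app}.

\section{Divide-and-conquer orthogonalization}\label{sec:dc}

Let $\xi_1,\ldots,\xi_n\in\C\cup\{\infty\}$ be poles, not necessarily distinct, and define
\[
q_k(z)=\prod_{l\le k,\ \xi_l\ne\infty}(z-\xi_l),\qquad
\K_k=\{\psi(Z)q_k(Z)^{-1}v:\ \psi\text{ a polynomial},\ \deg\psi<k\}.
\]
Throughout, $0<\gamma,\epsilon\le1/2$, all $v_j$ are nonzero, and
\begin{equation}\label{eq:ass}
|z_j|\le\tfrac12,\qquad |z_i-z_j|\ge\gamma\quad(i\ne j),\qquad
\gamma\le|z_j-\xi_k|\le1/\gamma\quad(\xi_k\ne\infty).
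\end{equation}
Nodes and poles are given in binary fixed-point form and the $v_j$ in floating-point form, all with $L^{\calO(1)}$ bits. Implied constants do not depend on the data. A quantity is called \emph{moderate} if it is bounded by $\exp(L^{\calO(1)})$.

The spaces $\K_0\subset\cdots\subset\K_n$ satisfy $\dim\K_k=k$, and we let $\Pi_k$ be the orthogonal projector onto $\K_k$. We seek a unitary $Q$ whose first $k$ columns span $\K_k$ for every $k$. Infinite poles give the Vandermonde case, and distinct finite poles give the Cauchy case.

Algorithm~\ref{alg:dc} bisects the range of degrees. A call handles a window $W=(a,b]$ of degrees together with a set $X$ of $b-a$ node indices. We write $\pi_S(z)=\prod_{i\in S}(z-z_i)$. Rows and columns of the matrices $G,C,F_1,F_2$ are indexed by nodes.

\begin{algorithm}[ht]
\caption{Divide-and-conquer orthogonalization}\label{alg:dc}
\textbf{Initial call:} $Q={\tt dc}(0,n,\{1,\ldots,n\},v,I)$.
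\begin{algorithmic}[1]
\Function{$T=$ \tt dc}{$a,b,X,g,G$}
\If{$b-a=1$}
\State Return the scalar $g/(|g|\sqrt G)$.
\EndIf
\State Set $m=\lfloor(a+b)/2\rfloor$ and $\hat g_j=g_jq_a(z_j)/q_m(z_j)$ for $j\in X$.
\State Select $X_1\subset X$ with $|X_1|=m-a$ and set $X_2=X\setminus X_1$.\label{line:select}
\State Set $d_j=\hat g_j\,\pi_{X_1\setminus\{j\}}(z_j)$ for $j\in X$ and $C=\Big[\dfrac{d_i}{(z_i-z_j)d_j}\Big]_{i\in X_2,\,j\in X_1}$.
\State Set $F_1=\begin{bmatrix}I\\C\end{bmatrix}$, $J=\begin{bmatrix}0\\I\end{bmatrix}$ and $G_1=F_1^*GF_1$.\label{line:G1}
\State Set $F_2=J-F_1G_1^{-1}F_1^*GJ$ and $G_2=F_2^*GF_2$.\label{line:G2}
\State Compute $T_1={\tt dc}(a,m,X_1,g(X_1),G_1)$ and $T_2={\tt dc}(m,b,X_2,d(X_2),G_2)$.
\State Return $T=\begin{bmatrix}F_1T_1&F_2T_2\end{bmatrix}$.\label{line:T}
\EndFunction
\end{algorithmic}
\end{algorithm}

The selections define nested sets $S_k$ with $|S_k|=k$, through $S_0=\emptyset$, $S_n=\{1,\ldots,n\}$ and $S_m=S_a\cup X_1$. In the call for $W=(a,b]$ we have $X=S_b\setminus S_a$. A vector in $\K_b$ is determined by its entries on $S_b$, and these can be prescribed freely. Hence there is a unique matrix $B_W$ with columns in $\K_b$ such that $B_W(S_a,:)=0$ and $B_W(X,:)=I$. Its column $j$ is a multiple of $\pi_{S_b\setminus\{j\}}(Z)q_b(Z)^{-1}v$, which shows that
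\begin{equation}\label{eq:disp}
\rank\big(ZB_W-B_WZ(X,X)\big)\le1.
\end{equation}
The columns of $Y_W=(I-\Pi_a)B_W$ form a basis of $\K_b\cap\K_a^\perp$. Their Gram matrix is
\begin{equation}\label{eq:gram}
G_W=Y_W^*Y_W=B_W^*(I-\Pi_a)B_W.
\end{equation}

\begin{lemma}\label{lem:dc}
For any selections in line~\ref{line:select}, the call for $W$ receives $G=G_W$. Algorithm~\ref{alg:dc} returns a unitary matrix whose first $k$ columns span $\K_k$ for every $k$; if all poles are infinite, it is the factor in~\eqref{eq:qr}. If $\|C\|_2\le\chi$ in every call, then
\[
\max\big\{\|B_W\|_2^2,\ \|G_W\|_2,\ \|G_W^{-1}\|_2\big\}\le(1+\chi)^{2\lceil\log_2n\rceil}.
\]
\end{lemma}

\begin{proof}
At the root, $B_W=Y_W=G_W=I$. By induction, each call receives $g_j=v_j\pi_{S_a}(z_j)/q_a(z_j)$, so that $d_j=v_j\pi_{S_m\setminus\{j\}}(z_j)/q_m(z_j)$. For $W_1=(a,m]$ and $W_2=(m,b]$, this gives $C=B_{W_1}(X_2,:)$. Comparing entries on $S_b$ yields $B_{W_1}=B_WF_1$ and $B_{W_2}=B_WJ$. Since $\Pi_m=\Pi_a+Y_{W_1}G_{W_1}^{-1}Y_{W_1}^*$, we obtain $Y_{W_i}=Y_WF_i$ and $G_{W_i}=G_i$ for $i=1,2$.

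It follows that $Y_WT=[\,Y_{W_1}T_1\ \ Y_{W_2}T_2\,]$. For a leaf $W=(k-1,k]$, the vector $Y_WT$ is a unit vector in $\K_k\cap\K_{k-1}^\perp$. If all poles are infinite, it is a positive multiple of $gY_W=(I-\Pi_{k-1})Z^{k-1}v$. This proves the claims about the output.

Finally, $[F_1\ J]$ and its inverse have norm at most $1+\chi$. The matrices $G_1$ and $G_2$ are the leading block of $[F_1\ J]^*G[F_1\ J]$ and its Schur complement, so their eigenvalues lie between the extreme eigenvalues of that matrix. Induction on the depth gives the bounds.
\end{proof}

\section{Projectors in the $\h$-matrix format}\label{sec:h}

\subsection{$\h$-matrix format}\label{sec:format}

We subdivide the square $[-1,1)^2$ recursively into four, down to level $\ell=\lceil\log_2(8/\gamma)\rceil=\calO(L)$, and keep only squares that contain nodes. Two squares of the same level form an \emph{admissible pair} if they do not touch but their parents do. Each square has at most $27$ partners, and each pair of distinct nodes belongs to exactly one admissible pair. For an admissible pair of side length $h$, the first square lies within distance $h/\sqrt2$ of its center, and the second has distance at least $3h/2$ from that center.

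Consider a matrix whose rows and columns are indexed by subsets of $\nu$ nodes. It is an \emph{$\h$-matrix of rank $k$} if all blocks belonging to admissible pairs have rank at most $k$~\cite{GHk}. We store low-rank factors of these blocks, together with the diagonal. A matrix-vector product then takes $\calO(\nu k\ell)$ operations.

On an admissible pair, the Taylor series of $1/(z-z')$ and of a branch of $\log(z-z')$ about the difference of the centers converge with ratio at most $1/\sqrt2$. This is the basis of the fast multipole method~\cite{GR}. It provides $\h$-approximations of the corresponding kernel matrices with error $e^{-p}$ and rank $\calO(p+L)$, in $\nu(Lp)^{\calO(1)}$ bit operations. By summing logarithms and exponentiating, we obtain all products $\pi_{X_1\setminus\{j\}}(z_j)$ to relative accuracy $e^{-p}$ at the same cost; the branches are immaterial. The same holds for $q_m(z_j)/q_a(z_j)$, after enlarging the root square to contain the poles.

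\subsection{Off-diagonal ranks of projectors}

A subspace $\K$ has \emph{defect at most $k$} for $Z$ if $\dim(\K+Z\K)\le\dim\K+k$. In that case, $\K+Z\K+\cdots+Z^d\K$ has dimension at most $\dim\K+kd$. Let $\varphi=\varphi_1/\varphi_2$ be a rational function in lowest terms, of degree at most $d$ and finite at the nodes. Because $\dim(\K+\varphi(Z)\K)=\dim(\varphi_2(Z)\K+\varphi_1(Z)\K)$, the orthogonal projector $\Pi$ onto $\K$ satisfies
\begin{equation}\label{eq:hankel}
\rank\big((I-\Pi)\varphi(Z)\Pi\big)\le kd.
\end{equation}
The following theorem does not use~\eqref{eq:ass}. Singular values with an index beyond the size of a matrix are taken to be zero.

\begin{theorem}\label{thm:rank}
Let $Z=\diag(z_j)$ be any complex diagonal matrix, and let $\Pi$ be the orthogonal projector onto a subspace of defect at most $k$, where $k\ge1$. Let $\varphi$ be a rational function of degree at most $d$, where $d\ge1$, that is finite at all $z_j$. Suppose that $|\varphi(z_j)|\le1$ for $j\in J_1$ and $|\varphi(z_j)|\ge\Gamma>0$ for $j\in J_2$. Then
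\[
\sigma_{68kd}\big(\Pi(J_1,J_2)\big)\le2\,\Gamma^{-1/18}.
\]
\end{theorem}

Nothing is assumed about the nodes outside $J_1\cup J_2$. They may fill the region between the two sets, so a rational approximation of a cutoff function may have poles very close to them. We therefore average over the poles and estimate traces instead of norms. Bounding a dimension through the growth of a Gram determinant is an idea from the study of harmonic functions~\cite{CM,Li}, and the trace estimate is in the spirit of the Berger--Shaw theorem~\cite{BS}.

\begin{proof}
Set $N=68kd$ and $\sigma=\sigma_N(\Pi(J_1,J_2))\le1$, and assume $\sigma>0$. Let $Y$ contain the first $N$ right singular vectors, padded with zeros outside $J_2$, and set $F=\Pi Y$. For $t\ge1$, define
\[
x_j=\varphi(z_j)/t,\qquad \omega_j=\frac1{1+|x_j|},\qquad \Omega=\diag(\omega_j),\qquad G(t)=F^*\Omega F.
\]
Since $\omega_j\ge1/2$ on $J_1$, we have
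\begin{equation}\label{eq:Gt}
\tfrac12\sigma^2I\preceq G(t)\preceq I.
\end{equation}
We will show that
\begin{equation}\label{eq:growth}
t\,\frac{d}{dt}\log\det G(t)\ge\frac N8\qquad\text{for }1\le t\le t_*:=\Gamma\sigma^2/9.
\end{equation}
Integrating~\eqref{eq:growth} and using~\eqref{eq:Gt} gives $t_*\le(2/\sigma^2)^8$, which also holds trivially if $t_*<1$. Thus $\sigma^{18}\le2304/\Gamma$, and the theorem follows.

Fix $t$ as in~\eqref{eq:growth} and write $G=G(t)$. For $\zeta$ uniformly distributed in the unit disk, define
\[
h(z)=\frac{\zeta}{\zeta-\varphi(z)/t},\qquad M=G^{-1/2}F^*h(Z)FG^{-1/2}.
\]
The average of $h(z_j)$ over the argument of $\zeta$ is $1$ if $|\zeta|>|x_j|$ and $0$ if $|\zeta|<|x_j|$. Hence $\mathbb E\,h(z_j)=(1-|x_j|^2)_+$. From $t\,\partial_t\omega_j=|x_j|/(1+|x_j|)^2$ we get
\[
\omega_j-2t\,\partial_t\omega_j=\frac{1-|x_j|}{(1+|x_j|)^2}\le\mathbb E\,h(z_j).
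\]
Multiplying by $(FG^{-1}F^*)_{jj}\ge0$ and summing over $j$ yields
\begin{equation}\label{eq:trace}
N-2t\,\frac{d}{dt}\log\det G\le\mathbb E\,\trace M.
\end{equation}

It remains to prove $\mathbb E\,|\trace M|\le3N/4$. Almost surely, $h$ is a rational function of degree at most $d$ that is finite at the nodes. In the identity
\[
F^*h(Z)F=Y^*h(Z)F-Y^*(I-\Pi)h(Z)\Pi Y,
\]
the last term has rank at most $kd$ by~\eqref{eq:hankel}. On $J_2$ we have $|h(z_j)|\le(\Gamma/t-1)^{-1}\le\sigma^2/8$, and thus $\|Y^*h(Z)F\|_2\le\sigma^2/8$. Together with~\eqref{eq:Gt}, this shows that $\sigma_i(M)\le1/4$ for $i>kd$.

To treat the leading singular values, write $M=U^*\diag(\eta_j)U$, where $U=\Omega^{1/2}FG^{-1/2}$ has orthonormal columns and $\eta_j=h(z_j)/\omega_j$. Split $\eta_j$ into a part of modulus at most $17$ and a part of modulus $(|\eta_j|-17)_+$. The first parts contribute a matrix of $2$-norm at most $17$, and we bound the contribution of the second parts in the nuclear norm. This gives
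\[
|\trace M|\le\sum_{i\le kd}\sigma_i(M)+\frac N4\le17kd+\sum_j(|\eta_j|-17)_+\|U(j,:)\|_2^2+\frac N4.
\]
Since $1+|x_j|\le2+|\zeta-x_j|$, we have $|\eta_j|\le1+2/|\zeta-x_j|$. In polar coordinates about $x_j$,
\[
\mathbb E\,(|\eta_j|-17)_+\le\frac1\pi\int_0^{1/8}\Big(\frac2\varrho-16\Big)2\pi\varrho\,d\varrho=\frac14.
\]
Using $\|U\|_F^2=N$ and $17kd=N/4$, we conclude that $\mathbb E\,|\trace M|\le3N/4$. With~\eqref{eq:trace}, this proves~\eqref{eq:growth}.
\end{proof}

To carry this bound through matrix operations, we consider matrices whose rows and columns are labeled by complex numbers. An \emph{annular block of width $\theta$} is a submatrix with row labels in a disk $|z-z_0|\le\varrho$, $\varrho>0$, and column labels in $|z-z_0|\ge e^\theta\varrho$, or the other way round. Admissible blocks are annular blocks of width $1/2$. We call $M$ \emph{compressible} if $\|M\|_2$ is moderate and, for all $0<\theta\le1$ and $p\ge1$, every annular block of width $\theta$ is within $e^{-p}$ of a matrix of rank $(Lp/\theta)^{\calO(1)}$. When this term is used for a family of matrices, the constants are common to the family.

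Moderate diagonal matrices are compressible. Compressibility is preserved by adjoints, submatrices, zero padding and sums of two matrices.

\begin{lemma}\label{lem:comp}
Let $Z_1,Z_2$ be diagonal matrices of labels, and let $B$ be a matrix of moderate norm with $\rank(Z_1B-BZ_2)\le1$. Let $\Pi$ be the orthogonal projector onto a subspace $\K$ of defect at most one for $Z_1$.
\begin{enumerate}
\item[(a)] In a product of $s$ compressible matrices, every annular block of width $\theta$ is within $e^{-p}$ of a matrix of rank $(sLp/\theta)^{\calO(1)}$.
\item[(b)] If $M$ is compressible and $\|M\|_2\le1/2$, then $(I-M)^{-1}$ is compressible.
\item[(c)] The matrices $G=B^*(I-\Pi)B$ and $t(G+tI)^{-1}$, $t>0$, are compressible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By taking adjoints, we may assume that the row labels lie in the disk. Let $E_0$ be the coordinate projector onto the labels in this disk, and let $E_i$ project onto the labels with $|z-z_0|<e^{i\theta/s}\varrho$, for $1\le i\le s$. Then
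\[
E_0M_1\cdots M_s(I-E_s)=\sum_{i=1}^s(E_0M_1)\cdots(E_{i-2}M_{i-1})\big[E_{i-1}M_i(I-E_i)\big]M_{i+1}\cdots M_s(I-E_s).
\]
Each bracket is an annular block of width $\theta/s$. It suffices to approximate it to within $\exp(-p-sL^{\calO(1)})$.

(b) Apply (a) to the first $\calO(p)$ terms of the Neumann series.

(c) Theorem~\ref{thm:rank}, with $\varphi(z)=((z-z_0)/\varrho)^d$ and $d=\lceil18(p+1)/\theta\rceil$, shows that orthogonal projectors onto subspaces of defect at most two are compressible.

Next, let $B_0$ be an annular block of $B$, say with row labels in the disk. Let $D_1,D_2$ be the diagonal matrices of its labels, shifted by $-z_0$. By telescoping, $D_1^dB_0-B_0D_2^d$ has rank at most $d$. Thus $B_0$ differs by a matrix of rank at most $d$ from $D_1^dB_0D_2^{-d}$, whose norm is at most $e^{-\theta d}\|B\|_2$. Hence $B$ is compressible, and by (a) so is $G$.

Finally, the subspace $\{(x+By,\sqrt t\,y):x\in\K,\ y\text{ arbitrary}\}$ has defect at most two for $\diag(Z_1,Z_2)$. It is the orthogonal sum of $\K\times\{0\}$ and the range of $\left[\begin{smallmatrix}(I-\Pi)B\\ \sqrt t\,I\end{smallmatrix}\right]$. The $(2,2)$ block of its orthogonal projector is therefore $t(G+tI)^{-1}$.
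\end{proof}

None of the constants in Lemma~\ref{lem:comp} depends on the sizes of the matrices or on the positions of the labels.

\subsection{Operations in the $\h$-matrix format}

Truncated $\h$-arithmetic is accurate when the exact intermediate results are known to have small ranks; see~\cite{GHk,HKT}. We need a version that includes inversion and finite precision. A Hermitian positive definite matrix $G$ is called \emph{regular} if $\|G^{-1}\|_2$ is moderate and the matrices $G$ and $R_t=t(G+tI)^{-1}$, $t>0$, are compressible. We have
\begin{equation}\label{eq:res}
R_t=(I+G/t)^{-1},\qquad R_{t/2}=\tfrac12R_t\big(I-\tfrac12R_t\big)^{-1},\qquad G^{-1}=t^{-1}R_t(I-R_t)^{-1}.
\end{equation}
For $t\le\lambda_{\min}(G)$ we have $\|R_t\|_2\le1/2$. By Lemma~\ref{lem:comp}(b), the inverse of a regular matrix is compressible.

\begin{lemma}\label{lem:arith}
Consider a computation of depth $L^{\calO(1)}$ with matrices indexed by nodes. Suppose that it consists of sums, products, adjoints, submatrices, zero padding and inversions of regular matrices, and that all its exact inputs and intermediate results are compressible. Suppose also that each input on $\nu$ nodes can be supplied in the $\h$-format, with error $e^{-p}$ and rank $(Lp)^{\calO(1)}$, in $\nu(Lp)^{\calO(1)}$ bit operations.

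Then, for any prescribed $p_0=L^{\calO(1)}$, all results can be computed to within $e^{-p_0}$ as $\h$-matrices of rank $L^{\calO(1)}$. An operation that involves $\nu$ nodes costs $\nu L^{\calO(1)}$ bit operations.
\end{lemma}

\begin{proof}
We first recall that the exact product of two $\h$-matrices $M,N$ of rank $k$ has rank $\calO(k\ell)$ and can be formed in $\nu(k\ell)^{\calO(1)}$ operations. Split the factors by levels, counting the diagonal as part of level $\ell$, so that
\[
MN=\sum_lM_lN_{\ge l}+\sum_lM_{>l}N_l.
\]
Each block of $M_l$ in the first sum, or of $N_l$ in the second, produces a term of rank at most $k$, obtained by matrix-vector products. Its row and column labels lie within $\calO(1)$ side lengths of the squares of that block. An admissible block of level $l'$ meets no such term for $l>l'+\calO(1)$, and it meets $\calO(1)$ of them for each other $l$. This proves the claim.

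Fix a working accuracy $e^{-p}$ with $p\ge2$. We expand each inversion by~\eqref{eq:res}. The first identity is used for a moderate $t\ge2\|G\|_2$, the second is used $L^{\calO(1)}$ times to reach $t\le\lambda_{\min}(G)$, and the third is used once. Only inverses $(I-M)^{-1}$ with compressible $M$ and $\|M\|_2\le1/2$ occur. Up to an error $e^{-p}$, such an inverse equals $\prod_{i<s}(I+M^{2^i})$, where $2p\le2^s<4p$.

The expanded computation has depth $L^{\calO(1)}\log p$. Its exact intermediate results have norm at most $e^\beta$, where $L\le\beta=L^{\calO(1)}$ does not depend on $p$. By Lemma~\ref{lem:comp}(a), their admissible blocks are within $e^{-p}$ of matrices of rank $k=(Lp)^{\calO(1)}$.

After each operation we truncate all blocks to rank $k$, using QR decompositions of the factors and a small SVD. If the operands have error at most $\eta\in[e^{-p},1]$, the untruncated result has error $\calO(e^\beta\eta)$. Consequently, truncation changes each block by $\calO(e^\beta\eta)$ and the whole matrix by $\calO(\ell e^\beta\eta)$. The dense operations involved are normwise stable, and the factors produced by truncation have norm $e^{\calO(\beta)}$. With $\calO(p+\beta)$ bits, rounding errors are therefore absorbed in these bounds. The final error is at most $\exp(-p+L^{\calO(1)}\log p)$, which is below $e^{-p_0}$ for a suitable $p=L^{\calO(1)}$.
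\end{proof}

\section{Selection of well-conditioned columns}\label{sec:select}

In the initial call of Algorithm~\ref{alg:dc} we have $\Pi_m(X_1,X_1)=(I+C^*C)^{-1}$. Keeping $C$ small thus amounts to selecting well-conditioned columns of a projector, as in~\cite{SK}. Setting $u_j=\log|\hat g_j|$ leads to the following problem. Given $\nu\le n$ nodes, an integer $1\le k<\nu$ and $u\in\R^\nu$ with $\|u\|_\infty\le e^{\calO(L)}$, find a set $S$ of size $k$ for which the numbers
\begin{equation}\label{eq:phi}
\phi_j=u_j+\sum_{i\in S\setminus\{j\}}\log|z_j-z_i|
\end{equation}
are not much larger outside $S$ than on $S$. For $S=X_1$, these numbers are $\log|d_j|$.

We first find a fractional solution and then round it.

\subsection{A relaxed problem}

Let $\one$ be the vector of all ones, and set
\[
r=\frac{\gamma}{8n^2},\qquad (K_0)_{ij}=-\log\max\{|z_i-z_j|,r\},\qquad K=K_0+c\,\one\one^T.
\]
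Here $c=e^{\calO(L)}$ is an integer with $c\ge8(\|u\|_\infty+2n\log(1/r))$. The entries of $K_0$ lie in $[0,\log(1/r)]$. With $f(t)=1/(1+e^{-t})$ applied entrywise, we consider
\begin{equation}\label{eq:relax}
y+Kf(y/\tau)=u+ck\one,\qquad\tau\ge1.
\end{equation}
For $\tau=1$, the vector $f(y)$ will serve as a fractional version of the indicator vector $\one_S$. The Jacobians of~\eqref{eq:relax} have the form $I+KD$, where $D$ is diagonal with entries in $[0,1/4]$. The next two lemmas apply to every such $D$.

\begin{lemma}\label{lem:max}
The matrix $I+KD$ is invertible, with $\|(I+KD)^{-1}KD\|_\infty\le2$ and $\|(I+KD)^{-1}\|_\infty\le3$.
\end{lemma}

\begin{proof}
For $\sigma\in\R^\nu$, let $h(z)=\sum_j\sigma_j(c-\log\max\{|z-z_j|,r\})$, so that $h(z_i)=(K\sigma)_i$. This function is continuous, and it is subharmonic outside those disks $|z-z_j|\le r$ for which $\sigma_j>0$. On such a disk, $h\le h(z_j)+2r\|\sigma\|_1/\gamma$. On the circle $|z|=e^c$, we have $|h|\le e^{-c}\|\sigma\|_1$. The maximum principle gives
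\[
\max_i(K\sigma)_i\le\max\Big\{0,\ \max_{\sigma_j>0}(K\sigma)_j\Big\}+\|\sigma\|_1/n.
\]
Now suppose that $(I+KD)x=KDw$ for real vectors $x,w$. Then $x=K\sigma$ with $\sigma=D(w-x)$, and $\sigma_j>0$ implies $x_j<w_j$. Applying the inequality to $\pm\sigma$ yields $\|x\|_\infty\le\|w\|_\infty+(\|w\|_\infty+\|x\|_\infty)/4$, that is, $\|x\|_\infty\le\frac53\|w\|_\infty$. The case $w=0$ proves invertibility, and both bounds follow.
\end{proof}

\begin{lemma}\label{lem:solve}
The matrix $G=I+D^{1/2}KD^{1/2}$ is regular.
\end{lemma}

\begin{proof}
The Taylor series of $\log(1-(z_i-z_0)/(z_j-z_0))$ shows that $K$, and hence $G$, is compressible. To treat the resolvents, we compare $K$ with the Gram matrix of a Cauchy matrix. For $i\ne j$, the Cauchy--Pompeiu formula applied to $\log|z-z_i|^2$ gives
\[
\frac1{2\pi}\int_{|z|<e^c}\frac{dA(z)}{\overline{(z-z_i)}\,(z-z_j)}=K_{ij}+\tfrac12\log\big(1-e^{-2c}\bar z_iz_j\big).
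\]
For $i=j$, the same integral with the disk $|z-z_i|\le r$ removed differs from $K_{ii}$ by at most $e^{-c}$. Removing any further disk $|z-z_l|\le r$ changes any of these integrals by at most $2r/\gamma$. After all $\nu$ disks are removed, the integrals differ from the entries of $K$ by at most $2nr/\gamma+e^{-c}\le1/(2n)$.

Passing to a sufficiently fine Riemann sum, we find points $\zeta_l$ and weights $a_l>0$ such that $B_0=[\sqrt{a_l}/(\zeta_l-z_j)]$ satisfies $\|K-B_0^*B_0\|_2\le1$. This matrix is used only in the analysis. With $B=B_0D^{1/2}$ we have
\[
G=I+B^*B+\Delta,\qquad\|\Delta\|_2\le1/4,
\]
and thus $G\succeq\frac34I$. Lemma~\ref{lem:comp}(c), with $\K=\{0\}$, shows that $B^*B$, $P_t=((1+t)I+B^*B)^{-1}$ and $tP_t$ are compressible. Hence $\Delta$ is compressible as well. Since $\|P_t\Delta\|_2\le1/4$, parts (a) and (b) of that lemma apply to $t(G+tI)^{-1}=(I+P_t\Delta)^{-1}tP_t$.
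\end{proof}

Because $(I+KD)^{-1}=I-KD^{1/2}G^{-1}D^{1/2}$, Lemmas~\ref{lem:arith} and~\ref{lem:solve} let us carry out a Newton step for~\eqref{eq:relax}, with absolute error at most $1/(64n)$, in $\nu L^{\calO(1)}$ bit operations. We analyze Newton's method in the maximum norm, as has been done for matrix scaling~\cite{CMTV}.

\begin{lemma}\label{lem:path}
Equation~\eqref{eq:relax} has a unique solution $y(\tau)$. The vector $\rho=f(y(1))$ satisfies $|\one^T\rho-k|\le1/8$, and it can be computed with entrywise error at most $1/(32n)$ in $\nu L^{\calO(1)}$ bit operations.
\end{lemma}

\begin{proof}
Since $f$ is bounded, Brouwer's theorem gives a solution, and $\|y(\tau)\|_\infty\le e^{\calO(L)}$ for all $\tau$. The difference of two solutions lies in the kernel of a matrix $I+KD$, with $D$ formed from divided differences. Lemma~\ref{lem:max} thus gives uniqueness, and it also shows that $y(\tau)$ is smooth. Differentiation yields
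\[
\dot y=(I+KD)^{-1}KD\,t,\qquad t=y/\tau,\quad D=\diag(f'(t_j))/\tau.
\]
Choose $1\le\Theta=\calO(L)$ with $3\|K\|_\infty\Theta e^{-\Theta}\le1$. By Lemma~\ref{lem:max}, the entries with $|t_j|\le\Theta$ contribute at most $2\Theta$ to $\|\dot y\|_\infty$. The other entries contribute at most $1$, because $f'(t)\le e^{-|t|}$. Hence $\|\dot y\|_\infty\le3\Theta$.

From $|f''|\le f'$ we obtain $|f(t+s)-f(t)-f'(t)s|\le f'(t)s^2$ for $|s|\le1$. Suppose that $\|\tilde y-y(\tau)\|_\infty=\eta\le\tau$, and let $I+KD$ be the Jacobian at $\tilde y$. The error after an exact Newton step is then $(I+KD)^{-1}KDw$ with $\|w\|_\infty\le\eta^2/\tau$. By Lemma~\ref{lem:max}, it is at most $2\eta^2/\tau$.

We maintain $\|\tilde y-y(\tau)\|_\infty\le\tau/8$, starting from $\tilde y=0$ and a sufficiently large $\tau=e^{\calO(L)}$. If $\tau$ is lowered to $\tau'\ge1$ with $\tau/\tau'\le1+1/(48\Theta)$, the error becomes at most $\tau/8+\tau'/16<\tau'/5$. One computed Newton step reduces it to $2\tau'/25+1/(64n)<\tau'/8$. We reach $\tau=1$ in $\calO(L^2)$ steps, and $\calO(L)$ further steps give the stated accuracy.

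Finally, for $\tau=1$, equation~\eqref{eq:relax} reads
\begin{equation}\label{eq:level}
y=u-K_0\rho-\mu\one,\qquad\mu=c(\one^T\rho-k).
\end{equation}
If $\mu>c/8$, then all $y_j\le-\log n$, so $\one^T\rho\le1\le k$, contradicting $\mu>0$. If $\mu<-c/8$, then all $y_j\ge\log n$, so $\one^T\rho\ge\nu-1\ge k$, contradicting $\mu<0$.
\end{proof}

\subsection{Rounding}

We round $\rho$ while preserving local masses and first moments. This combines the elimination of fractional variables in~\cite{BF} with the moment matching used to discretize logarithmic potentials~\cite{Yul}.

\begin{theorem}\label{thm:select}
A set $S$ of size $k$ such that the numbers~\eqref{eq:phi} satisfy
\[
\max_{i\notin S}\phi_i-\min_{j\in S}\phi_j\le\calO(L^2)
\]
can be computed deterministically in $\nu L^{\calO(1)}$ bit operations.
\end{theorem}

\begin{proof}
Let $y=y(1)$. Round the computed approximation of $\rho$ to the nearest multiples of $1/(8n)$. The result $\tilde\rho\in[0,1]^\nu$ satisfies $\|\tilde\rho-\rho\|_\infty\le3/(32n)$. Hence $|\one^T\tilde\rho-k|<1/4$ and
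\begin{equation}\label{eq:supp}
\tilde\rho_j>0\ \Rightarrow\ y_j\ge-\log(32n),\qquad \tilde\rho_j<1\ \Rightarrow\ y_j\le\log(32n).
\end{equation}

Call an entry fractional if it lies in $(0,1)$. Other entries are never changed. We visit the squares from the finest level to the root. As long as the current square contains at least four fractional entries, we choose a nonzero real vector supported on four of them and orthogonal to $\one$, $(\operatorname{Re}z_j)$ and $(\operatorname{Im}z_j)$. We move along this vector until an entry reaches $0$ or $1$.

Each square is left with at most three fractional entries, so each square starts with at most twelve. The net change $\delta$ made in a square is therefore supported on at most twelve nodes and satisfies
\[
\|\delta\|_\infty\le1,\qquad\sum_j\delta_j=0,\qquad\sum_j\delta_jz_j=0.
\]
The work in a square takes $\calO(1)$ exact rational operations. We then round the surviving fractional entries to $\calO(L)$ bits, so that all these roundings together amount to at most $1/8$ in the $1$-norm. After the root is visited, at most three fractional entries remain and the total mass differs from $k$ by less than $1/2$. These entries can thus be rounded to give a vector $\one_S$ with $|S|=k$.

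Fix a node $z_i$ and a level. The square containing $z_i$ and its neighbors each contribute $|(K_0\delta)_i|\le12\log(1/r)=\calO(L)$. A square at lattice distance $s\ge2$ contributes $\calO(s^{-2})$, because $\delta$ annihilates the linear Taylor polynomial of $\log|z_i-z|$ on that square. There are at most $8s$ such squares, and $s\le2^\ell$. Each level therefore contributes $\calO(L)$, which gives
\[
\|K_0(\one_S-\rho)\|_\infty=\calO(L^2).
\]
Since $\phi_j=u_j-(K_0\one_S)_j+\calO(L)$, equation~\eqref{eq:level} shows that $\phi_j=y_j+\mu+\calO(L^2)$. Moreover, $\tilde\rho_j>0$ for $j\in S$ and $\tilde\rho_i<1$ for $i\notin S$. The claim follows from~\eqref{eq:supp}.
\end{proof}

\section{Divide-and-conquer method in the $\h$-matrix format}\label{sec:main}

We run Algorithm~\ref{alg:dc} in two passes. The first computes all vectors $g,\hat g,d$ and makes all selections by Theorem~\ref{thm:select}; it does not involve the Gram matrices. The second evaluates lines~\ref{line:G1} and~\ref{line:G2} in $\h$-arithmetic.

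\subsection{Representation of the unitary factor}

The products in line~\ref{line:T} are not formed. Instead, we keep
\begin{equation}\label{eq:factors}
Q=F^{(1)}F^{(2)}\cdots F^{(s)}P,\qquad s=\lceil\log_2n\rceil.
\end{equation}
The matrix $F^{(l)}$ is block diagonal with respect to the sets $X$ at recursion depth $l-1$. Its blocks are the matrices $[F_1\ F_2]$, and a block equals $1$ if the recursion has already ended there. The matrix $P$ is a permutation matrix scaled by the numbers returned at the leaves.

\subsection{Accuracy and computational complexity}

\begin{theorem}\label{thm:main}
Let the nodes and poles satisfy~\eqref{eq:ass}, let all $v_j$ be nonzero, and define $L$ by~\eqref{eq:L}. In $nL^{\calO(1)}$ bit operations, the deterministic method above computes a product $\tilde Q$ of the form~\eqref{eq:factors}, whose diagonal blocks are $\h$-matrices of rank $L^{\calO(1)}$, such that
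\[
\|\tilde Q-Q\|_2\le\epsilon.
\]
Here $Q$ is unitary and its first $k$ columns span $\K_k$ for every $k$. If all poles are infinite, $Q$ is the factor in~\eqref{eq:qr}. For any vector $x$, the products $Qx$ and $Q^*x$ can be computed to within $\epsilon\|x\|_2$ in $nL^{\calO(1)}$ bit operations.
\end{theorem}

\begin{proof}
Consider a call with $\nu=|X|$. By section~\ref{sec:format}, the vectors $\hat g$ and $d$ are obtained from $g$ to relative accuracy $e^{-p}$ in $\nu(Lp)^{\calO(1)}$ bit operations. These relative errors accumulate only additively over the $s$ levels. We have $|\log|\hat g_j||\le|\log|v_j||+2n\log(1/\gamma)\le e^{\calO(L)}$. We may thus apply Theorem~\ref{thm:select} to a vector $u$ that approximates $(\log|\hat g_j|)$ to within $1$, and obtain
\[
\max_{i\in X_2}|d_i|\le e^{\calO(L^2)}d_*,\qquad d_*=\min_{j\in X_1}|d_j|.
\]
In the factorization $C=\diag(d_i/d_*)\,[1/(z_i-z_j)]\,\diag(d_*/d_j)$, all three factors have norm at most $e^{\calO(L^2)}$. Hence $C$ is compressible and can be supplied in the $\h$-format to any absolute accuracy, as Lemma~\ref{lem:arith} requires. By Lemma~\ref{lem:dc}, the norms of all $B_W$, $G_W$ and $G_W^{-1}$ are at most $e^{\calO(L^3)}$.

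Equations~\eqref{eq:disp} and~\eqref{eq:gram} describe $G_W$ directly in terms of the original nodes, and $\K_a$ has defect at most one. Lemma~\ref{lem:comp}(c) therefore shows that all $G_W$ are regular, with constants that do not depend on $W$. This prevents the ranks from compounding along the recursion. Every intermediate result in lines~\ref{line:G1} and~\ref{line:G2} is built by a bounded number of operations from $C$, $G_W$ and $G_{W_1}^{-1}$, so these results are compressible with common constants.

The second pass has depth $\calO(\log n)$, and Lemma~\ref{lem:arith} applies to it. All factors in~\eqref{eq:factors} have moderate norm, as do their partial products and the scalars $G_W^{\pm1}$ at the leaves. An accuracy $e^{-p_0}$ with $p_0=L^{\calO(1)}$ thus suffices for the bound on $\tilde Q-Q$ and for the matrix-vector products. Each call costs $\nu L^{\calO(1)}$ bit operations, and the sizes $\nu$ at each of the $s$ levels sum to at most $n$.
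\end{proof}

\section{Applications}\label{sec:app}

We begin with weighted polynomial and rational least-squares fitting.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $y\in\C^n$. The best approximation to $y$ from any one space $\K_m$, and the distances from $y$ to all of $\K_1,\ldots,\K_n$, can be computed to within $\epsilon\|y\|_2$ in $nL^{\calO(1)}$ bit operations.
\end{corollary}

\begin{proof}
With $x=Q^*y$, the best approximation is $Q\diag(I_m,0)x$, and the distance to $\K_k$ is $\|x(k+1:n)\|_2$. Apply Theorem~\ref{thm:main} with tolerance $\epsilon/3$.
\end{proof}

For the Arnoldi decomposition, a backward error removes the assumptions on separation and weights.

\begin{corollary}
Let $Z$ be any complex diagonal matrix with $\|Z\|_2\le1$, and let $v$ be any unit vector. There are a diagonal matrix $\hat Z$ and a vector $\hat v$, each within $\epsilon$ of $Z$ and $v$, whose Arnoldi basis $Q$ and Hessenberg matrix $H=Q^*\hat ZQ$ can be applied to a unit vector, with error $\epsilon$, in $n\log^{\calO(1)}(n/\epsilon)$ bit operations. This includes all precomputation. Explicit approximations of $Q$ and $H$ with $2$-norm error $\epsilon$ take $n^2\log^{\calO(1)}(n/\epsilon)$ bit operations.
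\end{corollary}

\begin{proof}
Let $\eta$ be a power of two between $\epsilon/(8n)$ and $\epsilon/(4n)$. Round the real and imaginary parts of all entries to multiples of $\eta$. Sort the nodes by real part, add $j\eta$ to the $j$th node, and replace zero entries of $v$ by $\eta$. Scaling the nodes by $1/4$ does not change $Q$ and gives~\eqref{eq:ass} with $\gamma=\eta/4$. Thus $L=\calO(\log(n/\epsilon))$, and Theorem~\ref{thm:main} applies. For the explicit matrices, multiply by the $n$ coordinate vectors with tolerance $\epsilon/n$.
\end{proof}

The last bound is optimal up to logarithmic factors, since the output has order $n^2$ entries.

With finite poles, Algorithm~\ref{alg:dc} becomes a spectral divide-and-conquer method for a nonnormal matrix whose eigenvalues are known. The proof below uses the reconstruction of a nearby matrix from computed eigenvalues, as in~\cite{GE}.

\begin{corollary}
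Let $A=Z+vw^*$ have eigenvalues $\lambda_1,\ldots,\lambda_n$, in any order. Suppose that approximations $\xi_k$ with $|\xi_k-\lambda_k|\le\epsilon\gamma/(4n)$ are given and that $Z$, $v$ and the $\xi_k$ satisfy the assumptions of Theorem~\ref{thm:main}. Then the matrix $Q$ of that theorem is a Schur basis of $\hat A=Z+v\hat w^*$ for some $\hat w$ with $|\hat w_j-w_j|\le\epsilon|w_j|$ for all $j$. The diagonal of $Q^*\hat AQ$ is $\xi_1,\ldots,\xi_n$.
\end{corollary}

\begin{proof}
Evaluating the characteristic polynomial of $A$ at $z_j$ gives
\[
\bar w_jv_j\prod_{i\ne j}(z_j-z_i)=-\prod_k(z_j-\lambda_k).
\]
Define $\hat w$ by the same formula with $\xi_k$ in place of $\lambda_k$. Then $|\hat w_j/w_j-1|\le(1-\epsilon/(4n))^{-n}-1\le\epsilon$. The characteristic polynomial of $\hat A$ is $q_n$, because both are monic of degree $n$ and agree at the nodes. If the $\xi_k$ are distinct, the vectors $(Z-\xi_kI)^{-1}v$ are eigenvectors of $\hat A$, and $\K_k$ is the invariant subspace belonging to $\xi_1,\ldots,\xi_k$. The general case follows by continuity.
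\end{proof}

\section{Conclusion}

We have shown that discrete orthogonal polynomials and rational functions on separated complex nodes admit a transform of quasilinear cost, and that this transform can be constructed in quasilinear bit complexity. The separation enters the cost only through its logarithm. In place of a short recurrence, the method uses a rank bound that holds for every almost invariant subspace of a complex diagonal matrix. The same bound controls the linear systems of the column selection and the Gram matrices at all levels of the recursion.

We have not tried to reduce the polylogarithmic factors, and it is open whether $\calO(L)$ bits of precision suffice. The method starts from a diagonal matrix and does not address the Arnoldi decomposition of a general nonnormal banded matrix.

\begin{thebibliography}{99}

\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. {\em Discrete Appl. Math.}, 3:1--8, 1981.

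\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. {\em SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.

\bibitem{BS} C.~A. Berger and B.~I. Shaw. Selfcommutators of multicyclic hyponormal operators are always trace class. {\em Bull. Amer. Math. Soc.}, 79:1193--1199, 1973.

\bibitem{BNT} P.~D. Brubeck, Y.~Nakatsukasa, and L.~N. Trefethen. Vandermonde with Arnoldi. {\em SIAM Rev.}, 63:405--415, 2021.

\bibitem{Christ} M.~Christ. On the $\bar\partial$ equation in weighted $L^2$ norms in $\C^1$. {\em J. Geom. Anal.}, 1:193--230, 1991.

\bibitem{CMTV} M.~B. Cohen, A.~Madry, D.~Tsipras, and A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. In {\em Proc. 58th IEEE FOCS}, 2017.

\bibitem{CM} T.~H. Colding and W.~P. Minicozzi~II. Harmonic functions on manifolds. {\em Ann. of Math.}, 146:725--747, 1997.

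\bibitem{FM} V.~Faber and T.~Manteuffel. Necessary and sufficient conditions for the existence of a conjugate gradient method. {\em SIAM J. Numer. Anal.}, 21:352--362, 1984.

\bibitem{GT} A.~Gopal and L.~N. Trefethen. Solving Laplace problems with corner singularities via rational functions. {\em SIAM J. Numer. Anal.}, 57:2074--2094, 2019.

\bibitem{GH} W.~B. Gragg and W.~J. Harrod. The numerically stable reconstruction of Jacobi matrices from spectral data. {\em Numer. Math.}, 44:317--335, 1984.

\bibitem{GHk} L.~Grasedyck and W.~Hackbusch. Construction and arithmetics of $\h$-matrices. {\em Computing}, 70:295--334, 2003.

\bibitem{GR} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. {\em J. Comput. Phys.}, 73:325--348, 1987.

\bibitem{GE} M.~Gu and S.~C. Eisenstat. A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. {\em SIAM J. Matrix Anal. Appl.}, 16:172--191, 1995.

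\bibitem{GRS} K.~Gumerov, S.~Rigg, and R.~M. Slevinsky. Fast measure modification of orthogonal polynomials via matrices with displacement structure. arXiv:2412.17663, 2024.

\bibitem{HKT} W.~Hackbusch, B.~N. Khoromskij, and E.~E. Tyrtyshnikov. Approximate iterations for structured matrices. {\em Numer. Math.}, 109:365--383, 2008.

\bibitem{KS} D.~Kressner and A.~\v{S}u\v{s}njara. Fast computation of spectral projectors of banded matrices. {\em SIAM J. Matrix Anal. Appl.}, 38:984--1009, 2017.

\bibitem{LST} R.~S. Leite, N.~C. Saldanha, and C.~Tomei. Reconstruction of tridiagonal matrices from spectral data. arXiv:math/0508099, 2005.

\bibitem{Li} P.~Li. Harmonic sections of polynomial growth. {\em Math. Res. Lett.}, 4:35--44, 1997.

\bibitem{NH} Y.~Nakatsukasa and N.~J. Higham. Stable and efficient spectral divide and conquer algorithms for the symmetric eigenvalue decomposition and the SVD. {\em SIAM J. Sci. Comput.}, 35:A1325--A1349, 2013.

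\bibitem{Rakh} E.~A. Rakhmanov. Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. {\em Sb. Math.}, 187:1213--1228, 1996.

\bibitem{Reichel} L.~Reichel. Newton interpolation at Leja points. {\em BIT}, 30:332--346, 1990.

\bibitem{RAG} L.~Reichel, G.~S. Ammar, and W.~B. Gragg. Discrete least squares approximation by trigonometric polynomials. {\em Math. Comp.}, 57:273--289, 1991.

\bibitem{Ruhe} A.~Ruhe. Rational Krylov sequence methods for eigenvalue computation. {\em Linear Algebra Appl.}, 58:391--405, 1984.

\bibitem{SK} A.~\v{S}u\v{s}njara and D.~Kressner. A fast spectral divide-and-conquer method for banded matrices. arXiv:1801.04175, 2018.

\bibitem{Yul} R.~S. Yulmukhametov. Approximation of subharmonic functions. {\em Anal. Math.}, 11:257--282, 1985.

\end{thebibliography}

\end{document}
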